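\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\BR}{\mathfrak{BR}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\hel}{\mathsf h}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\one}{\mathbf 1}
\newcommand{\tO}{\tilde O}

\title{Safe Posterior Sampling for Constrained MDPs:\\ Bounded Regret and the Exact Trade-off with Constraint Violation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent learning a constrained Markov decision process (CMDP) must control both lost reward and excess cost. Kalagarla, Jain and Nuzzo showed that posterior sampling can keep the Bayesian constraint violation bounded with $\tO(\sqrt K)$ Bayesian reward regret over $K$ episodes. We show that, under the same criteria, \emph{both} can be bounded whenever the models in the prior do not share a Lagrange multiplier. These criteria let excess cost cancel against unused budget, so we also determine how the regret depends on the uncancelled violation. For regular priors, an allowance of $\beta\sqrt K$ gives optimal regret $\Psi(\beta)\sqrt K$ to leading order, with $\Psi$ explicit. When multipliers vary, bounded regret is possible above an explicit threshold $\beta^*<0.4H$ and impossible below it, where $H$ is the horizon. An allowance of $K^\alpha$, $0\le\alpha<1/2$, gives optimal regret $2\sqrt{1-2\alpha}\,\E[\lambda\sigma]\sqrt{K\log K}$, where $\lambda$ is the multiplier and $\sigma$ is a standard deviation of the cost. The last upper bound holds for every strictly feasible prior, and its leading constant is bounded independently of the numbers of states and actions.
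\end{abstract}

\section{Introduction}

A constrained MDP \cite{altman} describes an agent that collects reward while keeping an expected cost, such as energy use, below a threshold. When the transition probabilities are unknown, the agent cannot tell exactly which policies respect the threshold. Staying well below it loses reward, and approaching it risks violations.

Kalagarla, Jain and Nuzzo \cite{kjn} study this problem with a prior on the transitions. Their \texttt{Safe PSRL} algorithm plans in a model drawn from the posterior and lowers the threshold by a prescribed amount. With $S$ states, $A$ actions, horizon $H$ and feasibility margin $\Delta$, their main theorem gives reward regret $\tO(H^{2.5}S\sqrt{AK}/\Delta)$ and bounded violation. The violation is signed and is summed over episodes and averaged over the prior.

We let the change of threshold depend on the posterior samples. Caution is cheap in models with a small Lagrange multiplier and expensive in models with a large one. This difference can pay for the whole cost of learning. Since such a trade uses cancellation, we also track the \emph{strong} violation, which sums only positive excess costs, and find exactly how much of it is needed.

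The contributions are as follows. (i) For every prior without a common multiplier, we reduce the reward regret in \cite{kjn} from $\tO(\sqrt K)$ to $O(1)$ and keep the violation bounded (Theorem~\ref{thm:bounded}). (ii) For regular priors, we find the exact frontier between regret and strong violation at scale $\sqrt K$, including the threshold for bounded regret (Theorem~\ref{thm:frontier}). (iii) For every prior allowed in \cite{kjn}, we bound even the strong violation, with regret at most $(1+o(1))(H^2/\Delta)\sqrt{K\log K}$. For regular priors this algorithm has the optimal constant for every allowance $K^\alpha$ with $\alpha<1/2$ (Theorem~\ref{thm:strong}).

\section{Related Work}

The Bayesian analysis of posterior sampling for MDPs begins with \cite{osband}, and its minimax optimality without constraints is treated in \cite{goo}. Besides \cite{kjn}, posterior sampling for CMDPs is studied in \cite{provodin} in the average-cost setting.

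Strong violation was considered in \cite{efroni}. Given a safe policy, optimistic algorithms attain $\tO(\sqrt K)$ regret and no violation with high probability \cite{liu,bura,yu,zuostradi}. Without one, \cite{liu} bounds the signed violation, and \cite{stradi,flexdome} obtain constant or nearly constant strong violation. Near-optimal sample complexity is obtained in \cite{liuliyang}. The leading terms of these regret and sample bounds grow polynomially with $S$ and $A$.

Worst-case $\sqrt K$ lower bounds for safe learning appear in \cite{gangrade,stradi,zuostradi}. A $\sqrt{K\log K}$ barrier for online optimization with noisy constraints appears in \cite{aggarwal}. Our lower bounds hold for each fixed regular prior and have exact constants.

Several ingredients are borrowed. Threshold tightening and mixing with a safe policy are used in \cite{liu,kjn,stradi}. Testing a decision on sampled models is the scenario approach \cite{calafiore}, and limiting posterior risk is the idea of overdose control \cite{babb}. The function $\Psi$ comes from a newsvendor problem \cite{arrow}. We also use Doob's consistency argument \cite{doob} and the local asymptotic method of H\'ajek and Le Cam \cite{vaart}.

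\section{Preliminaries}

\subsection{Notation}

Write $t_+=\max(t,0)$ and $t_-=(-t)_+$, and let $[t]_T$ be $t$ clipped to $[-T,T]$. The Hellinger distance is given by $\hel^2(P,Q)=\sum_s(\sqrt{P(s)}-\sqrt{Q(s)})^2$. It satisfies $\frac12\|P-Q\|_1\le\hel$ and $\hel^2\le\min\{2,\KL(P\|Q)\}$. The variable $G$ is standard normal and independent of everything else, with density $\varphi$ and distribution function $\Phi$. Put $\cI(t)=\varphi(\Phi^{-1}(t))$, with $\cI(0)=\cI(1)=0$. The notation $\tO$ hides logarithmic factors.

\subsection{Finite-Horizon MDPs}

An episode starts at $s_1$ and has $H$ observed transitions. A model $p$ assigns a next-state distribution $p_x$ to each pair $x=(s,a)$. The rewards $r_h(x)$ and costs $c_h(x)$ are known and lie in $[0,1]$. Policies are randomized, step-dependent and Markov.

Let $R^\pi(p)$ and $C^\pi(p)$ be the expected total reward and cost of $\pi$. Let $V_h^{\pi,p}$ be its cost-to-go, and let $d_h^{\pi,p}(x)$ be its probability of visiting $x$ at step $h$. The occupancy measures $d^{\pi,p}$ form a polytope on which $R$ and $C$ are linear \cite{altman}. For a second model $q$, the Bellman equations give
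\begin{equation}\label{eq:diff}
C^\pi(q)-C^\pi(p)=\sum_x(q_x-p_x)\cdot F_x^{\pi,q},\qquad F_x^{\pi,q}=\sum_h d_h^{\pi,p}(x)V_{h+1}^{\pi,q}.
\end{equation}
The same identity holds for rewards.

\subsection{Finite-Horizon Constrained MDPs}

Let $\cV_p(t)=\max\{R^\pi(p):C^\pi(p)\le t\}$. This function is concave, nondecreasing and piecewise linear. For the threshold $\tau\in(0,H]$, fix a Borel choice $\pi^*(p)$ of a policy attaining $\cV_p(\tau)$. Write $d^*$ for its occupancy measure, $d^*(x)=\sum_hd_h^*(x)$, $\cX^*=\{x:d^*(x)>0\}$ and $F_x^*=F_x^{\pi^*,p}$. Define
\[
J_p(v)=\sum_{x\in\cX^*}v_x\cdot F_x^*,\qquad \sigma(p)^2=\sum_{x\in\cX^*}\frac{\Var_{p_x}(F_x^*)}{d^*(x)}.
\]
Thus $J_p$ is the derivative of the cost of $\pi^*$ with respect to the model.

By Cauchy--Schwarz, $\sigma^2\le\sum_{h,x}d_h^*(x)\Var_{p_x}(V_{h+1}^{\pi^*,p})$. By the law of total variance, this is at most the variance of the total cost, which lies in $[0,H]$. Hence $\sigma\le H/2$.

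\section{The Learning Problem}

The true model $p$ is drawn from a known prior $\mu$. We make the feasibility assumption of \cite{kjn} throughout.

\begin{assumption}\label{ass}
There is $c_0<\tau$ such that $\min_\pi C^\pi(p)\le c_0$ almost surely. Put $\Delta=\tau-c_0$.
\end{assumption}

In each model we replace the rows that no policy can visit by self-loops. This changes neither $R$, $C$ nor the observations. In episode $k$ the agent chooses a policy $\pi_k$ using its history and private randomness. Define
\begin{gather*}
\BR(K;r)=\E\sum_{k\le K}\big(\cV_p(\tau)-R^{\pi_k}(p)\big),\qquad
\BR(K;c)=\E\sum_{k\le K}\big(C^{\pi_k}(p)-\tau\big),\\
\BR^+(K;c)=\E\sum_{k\le K}\big(C^{\pi_k}(p)-\tau\big)_+ .
\end{gather*}
The first two are the criteria of \cite{kjn}. As there, \emph{bounded} means bounded above uniformly in $K$. The third is the strong violation, and it dominates the second.

Let $\lambda(p)$ and $\underline\lambda(p)$ be the left and right derivatives of $\cV_p$ at $\tau$. They are the largest and smallest Lagrange multipliers. Concavity gives $0\le\underline\lambda\le\lambda\le H/\Delta$, shows that $\cV_p$ is $(2H/\Delta)$-Lipschitz on $[\tau-\Delta/2,\infty)$, and gives
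\begin{equation}\label{eq:lagr}
\cV_p(\tau)-R^\pi(p)\ge\lambda(p)\big(\tau-C^\pi(p)\big)\quad\text{for every }\pi.
\end{equation}
Put $\Gamma=\operatorname{ess\,sup}\underline\lambda-\operatorname{ess\,inf}\lambda$. Then $\Gamma>0$ exactly when no single number is a multiplier for almost every model.

Call $\mu$ \emph{regular} if it has the following two properties.
\begin{enumerate}
\item For some sets of states $\mathcal S_x$, it has a bounded density $f$ with respect to the law $\nu$ under which the rows $p_x$ are independent and uniform on the simplices over $\mathcal S_x$.
\item Almost surely the optimal occupancy measure is unique and $\underline\lambda=\lambda$.
\end{enumerate}
For a fixed model, the second property fails only on a Lebesgue-null set of $(r,\tau)$. By Fubini's theorem, every prior has it for almost every $(r,\tau)$ satisfying Assumption~\ref{ass}.

\section{The Signed and Tested PSRL Algorithms}

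Let $N_k(x)$ count the visits to $x$ before episode $k$. Let $\bar p_k$ be the empirical model, with a fixed default for unvisited rows.

\subsection{Signed PSRL}

The first algorithm shifts the threshold by an amount $\epsilon_k$ of either sign.

\medskip\noindent\textbf{Algorithm 1} (\texttt{Signed PSRL}). In episode $k$:
\begin{enumerate}
\item Draw $\hat p_k$ from the posterior.
\item If $k$ is a power of two, play the uniform policy.
\item Otherwise play a policy attaining $\cV_{\hat p_k}(\tau-[\epsilon_k]_{\Delta/2})$.
\end{enumerate}
We use two shifts, where the bounded function $y$ and the number $T$ are chosen from the prior:
\begin{align}
\epsilon_k&=y(\hat p_k)\log^2(ek)/\sqrt k,\label{eq:shift1}\\
\epsilon_k&=\big(y(\hat p_k)-[\hat W_k]_T\big)/\sqrt k,\qquad \hat W_k=\sqrt k\,J_{\hat p_k}(\hat p_k-\bar p_k).\label{eq:shift2}
\end{align}
The term $\hat W_k$ removes the noise that sampling itself adds to the cost.

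\begin{theorem}\label{thm:bounded}
Suppose Assumption~\ref{ass} holds and $\Gamma>0$. With the shift \eqref{eq:shift1} and the function $y$ in \eqref{eq:y}, \texttt{Signed PSRL} satisfies
\[
\sup_K\BR(K;r)<\infty,\qquad \sup_K\BR(K;c)<\infty,\qquad \BR^+(K;c)=O(\sqrt K\log^2K).
\]
\end{theorem}

For $\beta>0$, define
\begin{equation}\label{eq:primal}
\Psi(\beta)=\inf\big\{2\E[\lambda y]:\ y=y(p)\text{ bounded},\ \E y\ge0,\ 2\E(\sigma G-y)_+\le\beta\big\}.
\end{equation}
Call $u,w\ge0$ \emph{admissible} if $u\le\lambda\le u+w$ almost surely. Appendix~\ref{app:dual} shows that
\begin{equation}\label{eq:dual}
\Psi(\beta)=\max_{(u,w)\text{ admissible}}w\big(B(u,w)-\beta\big),\qquad B(u,w)=2\E\Big[\sigma\,\cI\Big(\frac{\lambda-u}{w}\Big)\Big],
\end{equation}
with $B(u,0)=0$. Let $\beta^*$ be the supremum of $B$ over admissible pairs. Then $\beta^*\le2\varphi(0)\E\sigma<0.4H$.

\begin{theorem}\label{thm:frontier}
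Suppose Assumption~\ref{ass} holds, $\mu$ is regular and $\beta>0$. Consider the requirements
\begin{equation}\label{eq:req}
\sup_K\BR(K;c)<\infty,\qquad \limsup_K\BR^+(K;c)/\sqrt K\le\beta.
\end{equation}
\begin{enumerate}
\item[(a)] For every $\eta>0$, \texttt{Signed PSRL} with the shift \eqref{eq:shift2} and suitable $y,T$ meets \eqref{eq:req} and has $\limsup\BR(K;r)/\sqrt K\le\Psi(\beta)+\eta$.
\item[(b)] Every algorithm meeting \eqref{eq:req} has $\liminf\BR(K;r)/\sqrt K\ge\Psi(\beta)$.
\item[(c)] If $\Gamma>0$, bounded reward regret is compatible with \eqref{eq:req} for $\beta>\beta^*$ and incompatible with it for $\beta<\beta^*$.
\end{enumerate}
\end{theorem}

\subsection{Tested PSRL}

The second algorithm starts from the sampled optimum and moves towards a cautious policy. It stops when further posterior samples show that the expected excess cost is small. Its path uses the following lemma.

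\begin{lemma}\label{lem:bridge}
For a model $q$, policies $\pi,\pi'$ and an integer $k\ge1$, there is a list of $SHk+1$ policies from $\pi$ to $\pi'$, called a bridge, with two properties. Its occupancy measures under $q$ lie on the segment from $d^{\pi,q}$ to $d^{\pi',q}$. In every model, the costs of consecutive policies differ by at most $H/k$.
\end{lemma}

Let $\pi^\flat(q)$ be a Borel choice of a policy of least cost among the maximizers of $R^\pi(q)-\lambda(q)C^\pi(q)$. Both $\pi^*$ and $\pi^\flat$ give equality in \eqref{eq:lagr}. Since $\cV_q$ has slope $\lambda(q)$ on an interval ending at $\tau$, we have $g(q):=\tau-C^{\pi^\flat(q)}(q)>0$. Put $\ell(n)=1+\log(n+1)$ and
\[
\Lambda_{k,x}(q)=N_k(x)\KL(\bar p_{k,x}\|q_x),\qquad D_k(q)=\max_x\frac{\Lambda_{k,x}(q)}{\ell(N_k(x))},\qquad b_k=\frac{k^{\alpha-1}}{\log^2(ek)},
\]
where $\Lambda_{k,x}=0$ if $N_k(x)=0$.

\medskip\noindent\textbf{Algorithm 2} (\texttt{Tested PSRL}, parameter $\alpha\in[0,1/2)$). In episode $k$:
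\begin{enumerate}
\item Draw $2k^2+1$ independent posterior samples: $\hat p_k$, test models $q^1,\dots,q^{k^2}$, and $k^2$ further models. Among the last group, let $p^0$ minimize $D_k$.
\item Put $\Delta^0=\tau-\min_\pi C^\pi(p^0)$. Let $\pi^0$ follow a cost-minimizing policy of $p^0$, except that at each step it acts uniformly with probability $\Delta^0/(2H^2)$.
\item If $k$ is a power of two, or $C^{\pi^0}(\hat p_k)>\tau-\Delta^0/4$, play $\pi^0$.
\item Otherwise list the bridge from $\pi^*(\hat p_k)$ to $\pi^\flat(\hat p_k)$ and then the bridge from $\pi^\flat(\hat p_k)$ to $\pi^0$, both under $\hat p_k$. Play the first policy that passes the test
\[
k^{-2}\sum_{i\le k^2}\big(C^\pi(q^i)-\tau\big)_+\le Hb_k.
\]
If none passes, play $\pi^0$.
\end{enumerate}
This algorithm needs neither $c_0$, $K$ nor a safe policy.

\begin{theorem}\label{thm:strong}
Suppose Assumption~\ref{ass} holds. Let $\alpha\in[0,1/2)$ and $\iota=\log(2SAH^2/\Delta)$.
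\begin{enumerate}
\item[(a)] For all $K$, with universal constants, \texttt{Tested PSRL} satisfies
\[
\BR^+(K;c)\le4HK^\alpha+O\Big(\frac{H^2S^2A\iota^3}{\Delta}\Big),\qquad \BR(K;r)\le\tO\Big(\frac{H^2S\sqrt{AK}}{\Delta}\Big).
\]
\item[(b)] It also satisfies
\[
\limsup_K\frac{\BR(K;r)}{\sqrt{K\log K}}\le2\sqrt{1-2\alpha}\;\E[\lambda\sigma]\le\frac{H^2}{\Delta}.
\]
\item[(c)] If $\mu$ is regular, every algorithm with $\BR^+(K;c)\le K^{\alpha+o(1)}$ has
\[
\liminf_K\frac{\BR(K;r)}{\sqrt{K\log K}}\ge2\sqrt{1-2\alpha}\;\E[\lambda\sigma].
\]
\end{enumerate}
\end{theorem}

\begin{remark}
(i) With $\alpha=0$, Theorem~\ref{thm:strong} improves \cite[Theorem 1]{kjn} for every prior. It bounds the strong violation, saves a factor $\sqrt H$ in the finite-time regret up to logarithms, and removes $S$ and $A$ from the asymptotically leading term.

(ii) The condition $\Gamma>0$ cannot be dropped from Theorem~\ref{thm:bounded}. If $\lambda_0$ is a common multiplier, then $\BR(K;r)+\lambda_0\BR(K;c)$ is the unconstrained Bayesian regret for the reward $r-\lambda_0c$. That regret can be unbounded even for bandits \cite{lai}.

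(iii) Bounded regret is a statement about averages over the prior. Some models exceed the threshold while others stay below it, and Theorem~\ref{thm:frontier}(c) gives the least excess that this requires.

(iv) Except in Theorem~\ref{thm:strong}(a), the prior is fixed as $K$ grows. Constants and rates of convergence may depend on it, so there is no conflict with minimax lower bounds. We do not claim that the finite-time dependence on $S$ is optimal. The lower bounds concern Markov policies $\pi_k$, as in \cite{kjn}.
\end{remark}

\section{Regret Analysis}

We first state tools that apply to any algorithm. Lemma~\ref{lem:ps} is standard, and the other lemmas are proved in the Appendix.

\begin{lemma}[\cite{osband}]\label{lem:ps}
Given the history before episode $k$, the true model and the posterior draws of that episode are independent and identically distributed.
\end{lemma}

Put $Z_k(q)=(2\sum_x\Lambda_{k,x}(q))^{1/2}$ and $L_k=4\log(32SAH2^Sk^5)$. Call $q$ \emph{plausible} in episode $k$ if $\max_x\Lambda_{k,x}(q)\le L_k$.

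\begin{lemma}\label{lem:conc}
(i) There is a random variable $D^*\ge1$ with $\sup_kD_k(p)\le D^*$ and $\E e^{D^*/4}\le8eSA2^S$.
(ii) The model $p$ is plausible with probability at least $1-1/(4k^4)$.
(iii) For fixed $z>0$, $\E(Z_k(p)-z\sqrt{\log k})_+\le k^{-z^2/2+o(1)}$.
\end{lemma}

By the triangle inequality for $\hel$, for any $L\ge1$,
\begin{equation}\label{eq:hel}
\Lambda_{k,x}(p),\ \Lambda_{k,x}(q)\le L\quad\Longrightarrow\quad\hel^2(p_x,q_x)\le\frac{8L}{N_k(x)+1}.
\end{equation}

\begin{lemma}\label{lem:sim}
Let $\hel^2(p_x,q_x)\le\phi(x)$ for all $x$, and let $x_1,\dots,x_H$ be a trajectory of $\pi$ under $p$. Then
\[
|C^\pi(q)-C^\pi(p)|\le6H\Big(\E\min\Big\{1,\sum_h\phi(x_h)\Big\}\Big)^{1/2}.
\]
The same holds for $R$.
\end{lemma}

Let $\cG_k$ be generated by $p$ and everything up to the choice of $\pi_k$. Put $n_k=N_{k+1}-N_k$ and
\begin{gather*}
\omega_k(x)=\frac{\E[n_k(x)\mid\cG_k]}{\sqrt{N_k(x)+1}},\qquad \omega_k=\sum_x\omega_k(x),\qquad
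\chi_k=\E\Big[\min\Big\{1,\sum_x\frac{n_k(x)}{N_k(x)+1}\Big\}\Bigm|\cG_k\Big],\\
e_k=H\sqrt{L_k}\,\min\{3\omega_k,\,17\sqrt{\chi_k}\}.
\end{gather*}
Suppose $p$ and $q$ are plausible. By \eqref{eq:diff}, \eqref{eq:hel} and Lemma~\ref{lem:sim}, the costs of $\pi_k$ in these two models differ by at most $e_k$, and so do its rewards.

\paragraph{A random episode.} For asymptotic arguments we take $k=\lceil UK\rceil$, where $U$ is independent and uniform on $(0,1)$. The symbols $\to_P$, $o_P$ and $O_P$ always refer to this index as $K\to\infty$. Note that $\sum_{j\le K}\E X_j=K\E X_k$, that $\sqrt{K/k}$ is at most $U^{-1/2}$ and converges to it, and that $\E U^{-1/2}=2$.

\begin{lemma}\label{lem:count}
$\sum_{j\le K}\E e_j\le17H\sqrt{L_KSAK\log_2(1+KH)}$. For the random episode, $\sqrt K\omega_k$ is bounded in $L^{3/2}$.
\end{lemma}

\begin{lemma}\label{lem:doob}
Suppose that, in episodes that are powers of two, every action always has probability at least a fixed positive number. Then $\psi(\hat p_k)\to_P\psi(p)$ for every real Borel function $\psi$.
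\end{lemma}

Both algorithms satisfy this hypothesis. Put $\zeta_k(q)=\max_x\sqrt{N_k(x)+1}\,\|q_x-\bar p_{k,x}\|_1$.

\begin{lemma}\label{lem:lin}
Suppose $d^{\pi_k,p}\to_Pd^*$, and let $q$ be any random model, possibly depending on $k$ and $K$.
\begin{enumerate}
\item[(i)] $N_k(x)/k\to_Pd^*(x)$ for all $x$, and $\sqrt k\sum_{x\notin\cX^*}\omega_k(x)\to_P0$.
\item[(ii)] If $q_x\to_Pp_x$ for $x\in\cX^*$, then $F_x^{\pi_k,q}\to_PF_x^*$ on the support of $p_x$, for all $x$.
\item[(iii)] If each $q_x$ is supported within the support of $p_x$ and $\zeta_k(p)+\zeta_k(q)=O_P(1)$, then $C^{\pi_k}(q)-C^{\pi_k}(p)=J_p(q-p)+o_P(k^{-1/2})$.
\item[(iv)] If $q$ is plausible with probability tending to one, then
\[
|C^{\pi_k}(q)-C^{\pi_k}(p)|\le\sigma(p)Z_k(q)/\sqrt k+o_P\big(\sqrt{\log k/k}\big).
\]
\end{enumerate}
The same statements hold for $R$, with $F$, $J$ and $\sigma$ defined from the rewards.
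\end{lemma}

Under the prior $\nu$, the posterior rows are independent Dirichlet vectors whose parameters are one plus the transition counts. For a regular $\mu$, obtain $p'$ from $p$ by redrawing, from these Dirichlet laws, the rows with $N_k(x)\ge\sqrt K$.

\begin{lemma}\label{lem:dir}
Let $\mu$ be regular. (i) $\sup_j\E\zeta_j(p)^6<\infty$, and $\zeta_k(p')=O_P(1)$. (ii) The laws of $(U,\pi_k,p)$ and $(U,\pi_k,p')$ differ by $o(1)$ in total variation. Moreover, $\psi(p')\to_P\psi(p)$ for every bounded Borel $\psi$.
\end{lemma}

\subsection{Cost Constraint Violation Analysis}

For \texttt{Signed PSRL}, clipping at $\Delta/2$ is active only up to a fixed episode. These episodes and the powers of two contribute $O(\log K)$ to each criterion. In all other episodes,
\begin{equation}\label{eq:costdec}
C^{\pi_k}(p)-\tau\le C^{\pi_k}(p)-C^{\pi_k}(\hat p_k)-\epsilon_k.
\end{equation}

\paragraph{Violation in Theorem~\ref{thm:bounded}.} Since $\Gamma>0$, there are $0\le l<l'$ such that $E=\{\lambda\le l\}$ and $E'=\{\underline\lambda\ge l'\}$ have positive probability. These sets are disjoint. Choose $\eta>0$ with $(1+\eta)l<l'$ and set
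\begin{equation}\label{eq:y}
y=(1+\eta)\frac{\one_E}{\mu(E)}-\frac{\one_{E'}}{\mu(E')}.
\end{equation}
Lemmas~\ref{lem:ps}, \ref{lem:conc}(ii) and \ref{lem:count} give
\begin{equation}\label{eq:est}
\sum_{k\le K}\E|C^{\pi_k}(p)-C^{\pi_k}(\hat p_k)|=O(\sqrt K\log K),
\end{equation}
and likewise for $R$. Let $\Sigma_K=\sum_{k\le K}\log^2(ek)/\sqrt k$, which has order $\sqrt K\log^2K$. We have $\E y(\hat p_k)=\eta$ and $\E y(\hat p_k)_-=1$. So \eqref{eq:costdec} gives $\BR(K;c)\le-(\eta-o(1))\Sigma_K$ and $\BR^+(K;c)\le(1+o(1))\Sigma_K$.

\paragraph{Violation in Theorem~\ref{thm:frontier}(a).} Take $y$ feasible in \eqref{eq:primal} with $2\E[\lambda y]<\Psi(\beta)+\eta$. A large constant satisfies both constraints strictly. After a convex combination with small weight on that constant, so does $y$. Fix $T$ such that
\[
2\E(\sigma G-y)_++2\E(\sigma|G|-T)_+\le\beta .
\]

By Lemma~\ref{lem:doob}, $\hat p_k\to_Pp$ and $\cV_{\hat p_k}(\tau)\to_P\cV_p(\tau)$. Since $\epsilon_k\to0$, the policy $\pi_k$ is asymptotically feasible and optimal for $p$. Uniqueness and compactness give $d^{\pi_k,p}\to_Pd^*$, so Lemma~\ref{lem:lin} applies.

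Put $W_k=\sqrt kJ_p(p-\bar p_k)$. Given $p$, the successive transitions from different pairs can be read from independent i.i.d.\ sequences, and $N_k(x)/k\to_Pd^*(x)$. Anscombe's central limit theorem therefore shows that $W_k$ is asymptotically $N(0,\sigma(p)^2)$ given $(U,p)$. By Lemma~\ref{lem:ps}, $(U,\hat p_k,\hat W_k)$ has the same law as $(U,p,W_k)$.

Both $\zeta_k(p)$ and $\zeta_k(\hat p_k)$ are bounded in $L^6$. By Lemma~\ref{lem:doob}, the sets $\cX^*$ of $\hat p_k$ and $p$ agree with probability tending to one, and their vectors $F_x^*$ differ by $o_P(1)$. Thus $\hat W_k=\sqrt kJ_p(\hat p_k-\bar p_k)+o_P(1)$. Let $X_k$ be $\sqrt k$ times the right side of \eqref{eq:costdec}. Lemma~\ref{lem:lin}(iii) gives
\[
X_k=W_k-y(p)-\big(\hat W_k-[\hat W_k]_T\big)+o_P(1).
\]
By \eqref{eq:diff},
\begin{equation}\label{eq:ui}
\sqrt K\,|C^{\pi_k}(p)-C^{\pi_k}(\hat p_k)|\le H\big(\zeta_k(p)+\zeta_k(\hat p_k)\big)\sqrt K\omega_k.
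\end{equation}
This is bounded in $L^{6/5}$ by H\"older's inequality and Lemma~\ref{lem:count}. Since $\sqrt k\epsilon_k$ is bounded, $\sqrt{K/k}\,X_k$ is uniformly integrable. We can thus take expectations in the limit along any subsequence on which these tight variables converge jointly in law. This gives
\begin{align*}
\limsup\BR(K;c)/\sqrt K&\le-2\E y<0,\\
\limsup\BR^+(K;c)/\sqrt K&\le2\E(\sigma G-y)_++2\E(\sigma|G|-T)_+\le\beta,
\end{align*}
which implies \eqref{eq:req}.

\paragraph{Violation in Theorem~\ref{thm:strong}(a).} The played policy either passed the test or equals $\pi^0$.

For the first case, condition on the history and on all draws except the $M=k^2$ test models. This fixes the list. Let $a_j$ be the posterior mean of $(C^\pi(p)-\tau)_+/H$ for its $j$th policy, and let $\hat a_j$ be the corresponding average over the test models. Since $e^{-t}\le1-t/2$ on $[0,1]$, we have $\E e^{M(a_j/2-\hat a_j)}\le1$. Jensen's inequality gives
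\[
\E\max_j(a_j/2-\hat a_j)_+\le\log(2SHk+2)/M.
\]
A passing policy has $\hat a_j\le b_k$, and $p$ is conditionally independent of the test models. Such episodes therefore contribute at most
\[
2H\sum_{k\le K}\big(b_k+k^{-2}\log(2SHk+2)\big)\le4HK^\alpha+O(H\iota).
\]

For the second case, exchangeability gives $\Pp(D_k(p^0)>D_k(p))\le1/(k^2+1)$. These events contribute at most $2H$ in total. Off them, \eqref{eq:hel} gives
\[
\hel^2(p_x,p^0_x)\le\phi_k(x):=\frac{8\max\{1,D_k(p)\}\,\ell(N_k(x))}{N_k(x)+1}.
\]
The uniform actions raise the cost by at most $\Delta^0/2$, so $C^{\pi^0}(p^0)\le\tau-\Delta/2$. Put $\kappa=\Delta^2/(576H^3)$ and
\[
\xi_k=\min\Big\{1,\sum_xn_k(x)\phi_k(x)\one\{\phi_k(x)>\kappa\}\Big\}.
\]
Then $6H\sqrt{H\kappa}=\Delta/4$. When $\pi_k=\pi^0$, Lemma~\ref{lem:sim} yields
\[
\big(C^{\pi_k}(p)-\tau\big)_+\le\Big(6H\sqrt{\E[\xi_k\mid\cG_k]}-\frac\Delta4\Big)_+\le\frac{36H^2}{\Delta}\E[\xi_k\mid\cG_k].
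\]
As $\ell(n)\le2\sqrt{n+1}$, the inequality $\phi_k(x)>\kappa$ forces $N_k(x)+1<n^*:=(16D^*/\kappa)^2$. Using $\min(1,t)\le\log_2(1+t)$ and telescoping for each $x$,
\[
\sum_{k\ge1}\xi_k\le8D^*(1+\log n^*)\,SA\log_2(n^*+H).
\]
By Lemma~\ref{lem:conc}(i), $D^*$ has an exponential tail beyond $O(S+\log A)$. The right side therefore has mean $O(S^2A\iota^3)$, which proves the violation bound.

\subsection{Reward Objective Regret Analysis}

By Lemma~\ref{lem:ps},
\begin{equation}\label{eq:rewdec}
\BR(K;r)=\sum_{k\le K}\E\big[P_k+R^{\pi_k}(\hat p_k)-R^{\pi_k}(p)\big],\qquad P_k=\cV_{\hat p_k}(\tau)-R^{\pi_k}(\hat p_k).
\end{equation}
For \texttt{Signed PSRL}, $P_k=\cV_{\hat p_k}(\tau)-\cV_{\hat p_k}(\tau-\epsilon_k)$ outside the exceptional episodes.

\paragraph{Regret in Theorem~\ref{thm:bounded}.} By dominated convergence, as $\delta\downarrow0$,
\[
\delta^{-1}\E[\cV_p(\tau)-\cV_p(\tau-\delta y)]\to\E[\lambda y_+-\underline\lambda y_-]\le(1+\eta)l-l'<0.
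\]
With \eqref{eq:est} and \eqref{eq:rewdec}, this gives $\BR(K;r)\le((1+\eta)l-l'+o(1))\Sigma_K$. The regret is eventually negative, and hence bounded. This proves Theorem~\ref{thm:bounded}.

\paragraph{Regret in Theorem~\ref{thm:frontier}(a).} Almost surely $\cV_p$ is linear near $\tau$. Hence, with probability tending to one,
\[
\sqrt kP_k=\lambda(\hat p_k)\big(y(\hat p_k)-[\hat W_k]_T\big).
\]
Outside the exceptional episodes, $\sqrt kP_k$ is bounded. The Gaussian limit is symmetric, so $\sqrt K\,\E P_k\to2\E[\lambda y]$.

The argument for $W_k$ and $\hat W_k$ also applies to rewards. Up to $o_P(1)$, it writes $\sqrt k(R^{\pi_k}(\hat p_k)-R^{\pi_k}(p))$ as a difference of two variables whose limits are centered given $U$. The reward version of \eqref{eq:ui} gives uniform integrability, so this term contributes $o(\sqrt K)$ to \eqref{eq:rewdec}. Thus $\BR(K;r)/\sqrt K\to2\E[\lambda y]<\Psi(\beta)+\eta$.

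\paragraph{Regret in Theorem~\ref{thm:strong}(a).} Let $\cE_k$ be the event that $k$ is not a power of two and that $p$ and all draws are plausible. The plausibility condition fails with probability at most $k^{-2}$. The complements of the $\cE_k$ therefore contribute $O(H\log(eK))$ to \eqref{eq:rewdec}. Work on $\cE_k$ and put $m_k=\tau-C^{\pi_k}(\hat p_k)$.

If step 3 selects $\pi^0$, then $\Delta/4\le C^{\pi^0}(\hat p_k)-C^{\pi^0}(p^0)\le2e_k$. Hence $P_k\le H\le8He_k/\Delta$.

Otherwise the three endpoints of the bridges satisfy
\[
\cV_{\hat p_k}(\tau)-R^\pi(\hat p_k)\le\frac{4H}{\Delta}\big(\tau-C^\pi(\hat p_k)\big).
\]
By linearity, so does every listed policy. If $\pi_k$ is first in the list, then $P_k=0$. If not, its predecessor failed the test, and so
\begin{equation}\label{eq:fail}
k^{-2}\sum_i\big(C^{\pi_k}(q^i)-C^{\pi_k}(\hat p_k)+H/k-m_k\big)_+>Hb_k.
\end{equation}
This forces $m_k\le2e_k+H/k$. In every case,
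\begin{equation}\label{eq:crude}
P_k+R^{\pi_k}(\hat p_k)-R^{\pi_k}(p)\le\frac{9H}{\Delta}e_k+\frac{4H^2}{\Delta k}\quad\text{on }\cE_k.
\end{equation}
Lemma~\ref{lem:count} and $L_K=O(S+\log(AHK))$ complete part (a).

\paragraph{Regret in Theorem~\ref{thm:strong}(b).} Use the random episode. We first show that $\pi_k$ stays near the start of the list. Since $e_k\to_P0$, step 4 is reached with probability tending to one. Every policy on the second bridge has margin at least $\min\{g(\hat p_k),\Delta/4\}$ under $\hat p_k$. A policy whose occupancy is at fraction $t$ of the first bridge has margin at least $t\,g(\hat p_k)$.

Now $g(\hat p_k)\to_Pg(p)>0$, and either $\pi_k$ is first in the list or $m_k\le2e_k+H/k$. So with probability tending to one $\pi_k$ lies on the first bridge, at a fraction $t\to_P0$. There $P_k=\lambda(\hat p_k)m_k$. Lemma~\ref{lem:doob}, applied to the model and to its optimal occupancy measure, gives $d^{\pi_k,p}\to_Pd^*$. No uniqueness is needed here.

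Fix $z>\sqrt{1-2\alpha}$. Lemma~\ref{lem:conc}(iii) gives $Z_k(\hat p_k)=o_P(\sqrt{\log k})$. Together with Markov's inequality, it also shows that, with probability tending to one,
\[
k^{-2}\sum_i\big(Z_k(q^i)-z\sqrt{\log k}\big)_+\le\sqrt k\,b_k.
\]
Apply Lemma~\ref{lem:lin}(iv) to $\hat p_k$ and to the test model with the largest remainder. We obtain $\eta_k\to_P0$ such that, for all $i$,
\[
C^{\pi_k}(q^i)-C^{\pi_k}(\hat p_k)+H/k\le\sigma Z_k(q^i)/\sqrt k+\eta_k\sqrt{\log k/k}.
\]
If $m_k\ge(z\sigma+\eta_k)\sqrt{\log k/k}$, the left side of \eqref{eq:fail} is at most $\sigma b_k\le Hb_k$. In that case $\pi_k$ must be first in the list. Consequently
\[
P_k\le\big(z\lambda\sigma+o_P(1)\big)\sqrt{\log k/k}.
\]
By Lemma~\ref{lem:lin}(iv) for rewards, the other term in \eqref{eq:rewdec} is $o_P(\sqrt{\log k/k})$.

After multiplication by $\sqrt{K/\log K}$, the bound \eqref{eq:crude} is $O(\sqrt K\omega_k+U^{-1/2})$, which is uniformly integrable. Hence $\limsup\BR(K;r)/\sqrt{K\log K}\le2z\E[\lambda\sigma]$. Let $z\downarrow\sqrt{1-2\alpha}$, and recall that $\lambda\sigma\le H^2/(2\Delta)$.

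\subsection{Lower Bounds}

Let $\mu$ be regular. In both lower bounds $\BR^+(K;c)=o(K)$, and it suffices to consider a subsequence on which $\BR(K;r)\le o(K)$. By \eqref{eq:lagr}, the function
\[
\cV_p(\tau)-R^\pi(p)+(\lambda+1)\big(C^\pi(p)-\tau\big)_+
\]
is nonnegative on the occupancy polytope and vanishes only at $d^*$. Its mean at the random episode tends to zero. By compactness $d^{\pi_k,p}\to_Pd^*$, so Lemma~\ref{lem:lin} applies.

\paragraph{Proof of Theorem~\ref{thm:frontier}(b) and (c).} Let $(u,w)$ attain \eqref{eq:dual}. Put
\[
\rho_\lambda(t)=(u-\lambda)t+wt_+=(\lambda-u)t_-+(u+w-\lambda)t_+\ge0,\qquad Y_k(q)=\sqrt k\big(C^{\pi_k}(q)-\tau\big).
\]
By \eqref{eq:lagr}, for every $n>0$,
\begin{equation}\label{eq:weighted}
\frac{\BR(K;r)+u\BR(K;c)+w\BR^+(K;c)}{\sqrt K}\ge\E\min\big\{n,\sqrt{K/k}\,\rho_{\lambda(p)}(Y_k(p))\big\}.
\end{equation}
Set $\lambda=u$ on the $\mu$-null set where it is undefined or outside $[u,u+w]$. By Lemma~\ref{lem:dir}(ii), replacing $p$ by $p'$ changes the right side by $o(1)$. The two slopes of $\rho_{\lambda(p')}$ converge to those of $\rho_{\lambda(p)}$, so $\rho_{\lambda(p')}\ge(1-o_P(1))\rho_{\lambda(p)}$. The right side is therefore at least
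\[
\E\min\{n,U^{-1/2}\rho_{\lambda(p)}(Y_k(p'))\}-o(1).
\]

Lemma~\ref{lem:lin}(iii) gives
\[
Y_k(p')=\big[Y_k(p)+\sqrt kJ_p(\bar p_k-p)\big]+\sqrt kJ_p(p'-\bar p_k)+o_P(1).
\]
Condition on $U$ and $\cG_k$, which fixes the bracket. With probability tending to one, all rows in $\cX^*$ are redrawn. For these rows, $N_k(x)/k\to_Pd^*(x)$ and $\bar p_{k,x}\to_Pp_x$. By the central limit theorem for Dirichlet vectors, the conditional law of the second term converges weakly, in probability, to $N(0,\sigma^2)$.

Weak convergence is uniform over the translates of a bounded Lipschitz function. So the lower limit of \eqref{eq:weighted} is at least
\[
\E\,\inf_{t\in\mathbb R}\E_G\min\{n,U^{-1/2}\rho_\lambda(\sigma G-t)\}.
\]
As $n\to\infty$, the infimum increases to the infimum without truncation. Indeed, if a slope is zero, both infima are zero. Otherwise $t$ may be restricted to a compact interval for large $n$, and Dini's theorem applies. By \eqref{eq:news} below, the limit is $wB(u,w)$. With \eqref{eq:req}, this gives $\liminf\BR(K;r)/\sqrt K\ge w(B(u,w)-\beta)=\Psi(\beta)$.

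For (c), every admissible pair has $w\ge\Gamma$. Thus \eqref{eq:dual} gives $\Psi(\beta)\le-\Gamma(\beta-\beta^*)<0$ for $\beta>\beta^*$, and $\Psi(\beta)>0$ for $\beta<\beta^*$. Now apply (a) and (b). \qed

\paragraph{Proof of Theorem~\ref{thm:strong}(c).} Call $v$ a direction if each $v_x$ is supported on $\mathcal S_x$ and sums to zero. Put $I_p(v)=\sum_xd^*(x)\sum_{s\in\mathcal S_x}v_x(s)^2/p_x(s)$. Then
\begin{equation}\label{eq:var}
\sup\{J_p(v):I_p(v)<1\}=\sigma(p).
\end{equation}
The upper bound is Cauchy--Schwarz. It is approached by multiples of $v_x(s)=p_x(s)(F_x^*(s)-p_x\cdot F_x^*)/d^*(x)$ for $x\in\cX^*$, with the other rows zero.

Fix a direction $v$ and numbers $\eta>0$ and $0<z<\sqrt{1-2\alpha}$. Put $\delta_k=z\sqrt{\log K/k}$ and $q=p+\delta_kv$. Extend $f$ by zero outside the relative interior of the product of simplices. Let $\mathcal L_k$ be the log-likelihood ratio of $p$ to $q$ on the transitions before episode $k$. On the event $\{I_p(v)<1\}$, each of the following fails with probability tending to zero.
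\begin{enumerate}
\item $f(q)\ge f(p)/2$. For given $k$, this fails with probability at most $2\|f(\cdot+\delta_kv)-f\|_1$, and translation is continuous in $L^1$.
\item $\mathcal L_k\le\frac12z^2\log K$. Write $t_i=v_x(s)/p_x(s)$ when the $i$th transition goes from $x$ to $s$. Given $p$, these are bounded martingale differences. Hence $\sum t_i=O_P(\sqrt k)$ and, by Lemma~\ref{lem:lin}(i), $\sum t_i^2=k(I_p(v)+o_P(1))$. Taylor expansion gives $\mathcal L_k=-\sum\log(1+\delta_kt_i)=\frac12z^2(I_p(v)+o_P(1))\log K$.
\item $C^{\pi_k}(q)-C^{\pi_k}(p)\ge\delta_k(J_p(v)-\eta)$. This follows from \eqref{eq:diff} and Lemma~\ref{lem:lin}(ii).
\end{enumerate}

For a fixed episode $j$, let $E_j$ be the event that items 1 and 2 hold and $C^{\pi_j}(p+\delta_jv)-\tau\ge\eta\delta_j$. Translating the model preserves Lebesgue measure. Changing both the model and the law of the history therefore gives
\[
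\E\big(C^{\pi_j}(p)-\tau\big)_+\ge\tfrac12K^{-z^2/2}\,\eta\delta_j\,\Pp(E_j).
\]
Since $\delta_j\ge z/\sqrt K$ for $K\ge3$,
\[
\frac1K\sum_{j\le K}\Pp(E_j)\le\frac{2}{\eta z}K^{(z^2-1)/2}\,\BR^+(K;c)\to0.
\]
Thus, with probability tending to one, $I_p(v)<1$ implies $\tau-C^{\pi_k}(p)\ge\delta_k(J_p(v)-2\eta)$.

Apply this to finitely many directions at once, and let them increase to a countable dense set. Fatou's lemma and \eqref{eq:var} give
\[
\liminf\frac{\sum_{j\le K}\E[\lambda(\tau-C^{\pi_j}(p))_+]}{\sqrt{K\log K}}\ge2z\,\E[\lambda(\sigma-2\eta)_+].
\]
By \eqref{eq:lagr}, the numerator is at most $\BR(K;r)+(H/\Delta)\BR^+(K;c)$. Let $\eta\downarrow0$ and $z\uparrow\sqrt{1-2\alpha}$. \qed

\section{An Example}

Let $H\ge2$, $\tau=(H-1)/2$ and $0<\Delta\le(H-1)/8$. There are two actions and five states: $s_1$ and four absorbing states $(i,j)\in\{0,1\}^2$. The state $s_1$ has no reward or cost. Action $i$ moves from it to $(i,1)$ with probability $\theta_i$, and to $(i,0)$ otherwise. In state $(i,j)$ each step costs $j$. There action $0$ earns $(1+i)/2$ and action $1$ earns nothing.

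Let $(H-1)\theta_0$ and $(H-1)\theta_1$ be independent and uniform on $[\tau-2\Delta,\tau-\Delta]$ and $[\tau+\Delta,\tau+2\Delta]$. This prior is regular, and
\[
\lambda=\frac1{2(\theta_1-\theta_0)}\ge\frac{H-1}{8\Delta},\qquad \sigma^2=(H-1)^2\sum_id_1^*(s_1,i)\,\theta_i(1-\theta_i)\ge\frac3{16}(H-1)^2 .
\]
Since $\lambda$ is not constant, both criteria of \cite{kjn} can be bounded with strong violation eventually below $0.4H\sqrt K$. Bounded strong violation, in contrast, forces regret at least $\frac{(H-1)^2}{10\Delta}\sqrt{K\log K}$ for large $K$. So the factor $H^2/\Delta$ in Theorem~\ref{thm:strong}(b) has the right order.

\section{Conclusions}

Bounded Bayesian violation does not require growing regret when the multiplier varies over the prior. For regular priors, the best regret is determined to leading order by the allowed strong violation, and posterior sampling achieves this trade-off. Rates of convergence to the constants, several constraints, and policies that use the history within an episode are left open.

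\appendix
\section{Proofs}

\subsection{Proof of Equation \eqref{eq:dual}}\label{app:dual}

Problem \eqref{eq:primal} is convex, and a large constant satisfies its two constraints strictly. Its value is finite because $\E y_-\le\beta/2$ for feasible $y$. Lagrange duality gives
\[
\Psi(\beta)=\max_{u,w\ge0}\Big\{\inf_y2\E\big[(\lambda-u)y+w(\sigma G-y)_+\big]-w\beta\Big\}.
\]
The infimum is $-\infty$ unless $(u,w)$ is admissible. For $a\in(0,1)$, the convex function $at+\E(G-t)_+$ is minimized where $1-\Phi(t)=a$, with value $\varphi(t)=\cI(a)$. For $a\in\{0,1\}$ its infimum is zero. Hence, for admissible pairs,
\begin{equation}\label{eq:news}
\inf_t\big\{(\lambda-u)t+w\E_G(\sigma G-t)_+\big\}=w\sigma\,\cI\Big(\frac{\lambda-u}w\Big),
\end{equation}
read as zero if $w=0$. Clip the pointwise minimizer, which may be infinite, to $[-n,n]$. By dominated convergence, these bounded functions approach the mean of \eqref{eq:news}. \qed

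\subsection{Proof of Lemma \ref{lem:bridge}}

For $\theta\in[0,1]^{H\times S}$, let $\pi^\theta_h(s)=(1-\theta_{h,s})\pi_h(s)+\theta_{h,s}\pi'_h(s)$. Let $d_h(s)$ and $d'_h(s)$ be the state marginals of $\pi$ and $\pi'$ under $q$. By induction on $h$, the occupancy measure of $\pi^\theta$ is $(1-t)d^{\pi,q}+td^{\pi',q}$ whenever
\[
\theta_{h,s}\big((1-t)d_h(s)+td'_h(s)\big)=td'_h(s)\quad\text{for all }h,s.
\]
Start at $\theta=0$ and $t=0$, and raise to one the coordinates with $d_h(s)=0$. Next increase $t$ to one, solving the equation in the coordinates where both marginals are positive. Finally raise the remaining coordinates to one. This path is continuous, is nondecreasing in each coordinate, and satisfies the equation throughout.

Take the points where $\sum\theta_{h,s}$ is a multiple of $1/k$. In any model, the trajectories of consecutive policies can be coupled to differ with probability at most $1/k$. \qed

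\subsection{Proof of Lemma \ref{lem:conc}}

Given $p$, generate an independent i.i.d.\ sequence of next states for each $x$, read in order of visits. Let $K_{x,n}$ be the relative entropy of its first $n$-sample empirical law with respect to $p_x$. Agrawal \cite[Theorem I.3]{agrawal} proves that $\E e^{\theta nK_{x,n}}\le(1-\theta)^{-(S-1)}$ for $0\le\theta<1$.

Empirical laws form a reverse martingale, so their convex functions form reverse submartingales, as used in \cite{manole}. For $\gamma>1$ with $\theta\gamma<1$, Doob's $L^2$ inequality gives
\begin{equation}\label{eq:block}
\E\max_{m\le n\le\gamma m}e^{\theta nK_{x,n}}\le\E\sup_{n\ge m}e^{\theta\gamma mK_{x,n}}\le4(1-\theta\gamma)^{-S}.
\end{equation}
Put $\Xi=\max_x\sup_nn^{-1}e^{nK_{x,n}/4}\ge1$. Summing \eqref{eq:block} over dyadic blocks gives $\E\Xi\le8SA2^S$. Also $nK_{x,n}\le4\log\Xi+4\log n$. This proves (i) with $D^*=4+4\log\Xi$. Since $N_k(x)\le kH$, Markov's inequality proves (ii).

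For (iii), fix $\theta\in(0,1)$ and $\gamma\in(1,1/\theta)$. Cover the integers up to $kH$ by $O(\log(ekH))$ blocks. Independence across $x$ and \eqref{eq:block} give $\E e^{\theta Z_k(p)^2/2}\le(O(\log(ekH)))^{SA}=k^{o(1)}$. Integrate the resulting tail bound and let $\theta\uparrow1$. \qed

\subsection{Proof of Lemma \ref{lem:sim}}

We use a stopped version of the total variance argument of \cite{azar}. Let $\chi=\E\min\{1,\sum_h\phi(x_h)\}$. We may assume $\chi\le1/36$. Let $T$ be the first $h$ with $\sum_{i\le h}\phi(x_i)>1$, or $H+1$ if there is none. Then $\Pp(T\le H)\le\chi$ and $\E\sum_{h<T}\phi(x_h)\le\chi$.

Write $V_h=V_h^{\pi,q}$ and $Q_h=c_h(x_h)+q_{x_h}\cdot V_{h+1}$, with $Q_{H+1}=0$. Put
\[
a=\E\sum_{h<T}|(q-p)_{x_h}\cdot V_{h+1}|,\qquad b=\E\sum_{h<T}\Var_{p_{x_h}}(V_{h+1}).
\]
Telescoping the Bellman equations until $T$ gives $|C^\pi(q)-C^\pi(p)|\le a+H\chi$. The identity $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$, applied to the centered $V_{h+1}$, and Cauchy--Schwarz give $a\le2\sqrt{\chi b}+H\chi$. By Jensen's inequality and telescoping,
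\[
b\le\E Q_T^2+\E\sum_{h<T}\big(Q_h^2-(p_{x_h}\cdot V_{h+1})^2\big)\le H^2+2H(H+a).
\]
If $a>H$, these bounds give $a\le(2\sqrt{5\chi}+\chi)a<a$, which is impossible. So $a\le H$ and $b\le5H^2$. Therefore $a+H\chi\le2\sqrt5H\sqrt\chi+2H\chi\le6H\sqrt\chi$. \qed

\subsection{Proof of Lemma \ref{lem:count}}

Using $\min(1,t)\le\log_2(1+t)$ and telescoping gives $\sum_{j\le K}\E\chi_j\le SA\log_2(1+KH)$. Cauchy--Schwarz proves the first claim.

Let $\mathcal J$ be any set of episodes. If the $i$th visit to $x$ within $\mathcal J$ occurs in episode $j$, then $i\le H(N_j(x)+1)$. Hence
\begin{equation}\label{eq:pigeon}
\sum_{j\in\mathcal J}\frac{n_j(x)}{\sqrt{N_j(x)+1}}\le2\Big(H\sum_{j\in\mathcal J}n_j(x)\Big)^{1/2}.
\end{equation}
Take $\mathcal J=\{j\le K:\sqrt K\omega_j>t\}$, whose membership is $\cG_j$-measurable, and put $\theta=\E|\mathcal J|/K$. Summing over $x$ and taking expectations gives $t\sqrt K\theta\le2H\sqrt{SAK\theta}$. Thus $\Pp(\sqrt K\omega_k>t)=\theta\le4H^2SA/t^2$, which proves the second claim. \qed

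\subsection{Proof of Lemma \ref{lem:doob}}

Given $p$, each reachable pair is visited with probability bounded below in each episode $2^i$. By the conditional Borel--Cantelli lemma it is visited infinitely often. The strong law and our convention on the other rows show that $p$ is almost surely a function of the infinite history.

Let $\mathcal F_j$ be the history before episode $j$. For bounded $\psi$, Lemma~\ref{lem:ps} and martingale convergence give
\[
\E|\psi(\hat p_j)-\psi(p)|\le2\E\big|\psi(p)-\E[\psi(p)\mid\mathcal F_j]\big|\to0.
\]
For general $\psi$, apply this to $\arctan\psi$. \qed

\subsection{Proof of Lemma \ref{lem:lin}}

(i) The differences $n_j(x)-\E[n_j(x)\mid\cG_j]$ are martingale differences bounded by $H$. So, for every $i\le K+1$,
\[
\E|N_i(x)-(i-1)d^*(x)|\le\sum_{j\le K}\E\|d^{\pi_j,p}-d^*\|_1+H\sqrt K=o(K).
\]
This proves the first claim. With \eqref{eq:pigeon}, it gives $\sum_{j\le K}\E[\omega_j(x)\one\{x\notin\cX^*\}]=o(\sqrt K)$, which proves the second.

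(ii) Pass to almost surely convergent subsequences. The terms of $F_x^{\pi_k,q}$ with $d_h^*(x)=0$ tend to zero. Suppose $d_h^*(x)>0$, $h<H$ and $p_x(s)>0$. Then $\pi^*$ reaches $s$ at step $h+1$ with positive probability. At every step and state that $\pi^*$ reaches, convergence of occupancies forces the action probabilities of $\pi_k$ to converge to those of $\pi^*$. The rows that $\pi^*$ uses there lie in $\cX^*$ and converge by hypothesis. Backward induction over these steps and states gives $V_{h+1}^{\pi_k,q}(s)\to V_{h+1}^{\pi^*,p}(s)$.

(iii) In \eqref{eq:diff}, the pairs outside $\cX^*$ contribute at most
\[
H(\zeta_k(p)+\zeta_k(q))\sum_{x\notin\cX^*}\omega_k(x)=o_P(k^{-1/2}).
\]
For the other pairs, $q_x-p_x=O_P(k^{-1/2})$, and (ii) applies.

(iv) Work on the event that $p$ and $q$ are plausible. By \eqref{eq:hel} and (i), the pairs outside $\cX^*$ contribute $o_P(\sqrt{\log k/k})$ to \eqref{eq:diff}. For $x\in\cX^*$ we have $q_x\to_Pp_x$. By (ii), the variances of $F=F_x^{\pi_k,q}$ under $q_x$ and under $p_x$ both converge to $\Var_{p_x}(F_x^*)$.

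For $F$ with values in $[0,H^2]$, Bernstein's moment generating function bound and the variational formula for relative entropy give the standard inequality (see \cite{talebi})
\[
|(P-Q)\cdot F|\le\sqrt{2\Var_Q(F)\KL(P\|Q)}+H^2\KL(P\|Q).
\]
Apply it with $P=\bar p_{k,x}$, once with $Q=q_x$ and once with $Q=p_x$. By Cauchy--Schwarz and (i), the pairs in $\cX^*$ contribute at most
\[
\frac{\sigma+o_P(1)}{\sqrt k}\big(Z_k(q)+Z_k(p)\big)+O_P\Big(\frac{\log k}k\Big).
\]
Finally, $Z_k(q)\le\sqrt{2SAL_k}$, and $Z_k(p)=o_P(\sqrt{\log k})$ by Lemma~\ref{lem:conc}(iii). \qed

\subsection{Proof of Lemma \ref{lem:dir}}

Run the same algorithm with $p\sim\nu$, defining it arbitrarily on histories that are null under $\mu$. The joint law under $\mu$ has the bounded density $f(p)$ with respect to the joint law under $\nu$.

(i) Under $\nu$, given the history, each coordinate of a nontrivial row $p_x$ has a beta law. Its mean is within $S/(N_j(x)+1)$ of the empirical frequency, and its sixth central moment is $O((N_j(x)+1)^{-3})$. This bounds $\E_\nu\zeta_j(p)^6$ uniformly in $j$, and the same argument applies to $p'$. The bounded density transfers both bounds to $\mu$.

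(ii) Under $\nu$, the pair $(p,p')$ is exchangeable given $U$, the history and $\pi_k$. In particular both have law $\nu$. Only rows with at least $\sqrt K$ observations are redrawn, so $p'-p\to_P0$. Approximating a bounded Borel function $\psi$ by continuous functions in $L^1(\nu)$ now gives $\E_\nu|\psi(p')-\psi(p)|\to0$. This proves the last claim. By exchangeability, the total variation distance in question is at most $\frac12\E_\nu|f(p')-f(p)|$, which tends to zero. \qed

\end{document}
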